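# Likelihood-Free Posterior Sampling When the Number of Moments Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching $L$ auxiliary statistics by simulation has a cost that is exponential in $L$, and optimizing over the $K$ parameters removes only $K$ dimensions. This paper shows that, for sample moments, the cost can be avoided until $L$ is of the order of the sample size $T$. We assume uniform exponential tails, a polynomially decaying characteristic function, a smooth and strongly identified model, and a smooth prior. Suppose $L\le cT$ for a small constant $c$, and an interior pilot estimate fits the moments up to sampling error. Then the finite-sample posterior can be sampled to total variation error $\eta\ge e^{-cT}$ in time polynomial in $T/\eta$. With independent observations and fixed $\eta$, it suffices to draw $O(L\log L)$ paths of shocks once. The simulator may be discontinuous, and $K$ may also be proportional to $T$. The polynomial bound extends to uniformly ergodic Markov models under analogous conditions. The order $T$ is sharp: once $L$ exceeds an explicit multiple of $T$, no finite number of simulations works for all models satisfying the assumptions.

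## 1 Introduction

Bayesian inference about $K$ parameters $\theta$ requires a likelihood, and many structural models supply only a simulator. A common response is to reduce the $T$ observations to $L\ge K$ auxiliary statistics $\hat\psi$ and to compare them with simulated counterparts. The simulated minimum distance estimator (SMD) picks the $\theta$ that makes the two close. Approximate Bayesian Computation (ABC) aims at the whole posterior $p(\theta|\hat\psi)$, and keeps the parameter draws whose simulated statistics fall within a distance $\delta$ of the data. Additional statistics are cheap for the SMD. They are very costly for ABC, whose acceptance rate is of order $\delta^L$ (Blum, 2010; Barber, Voss and Webster, 2015).

Forneron and Ng (2016) connect the two methods through a reverse sampler, found independently by Meeds and Welling (2015). Each draw solves an SMD problem with one simulated path and is weighted by the prior and a Jacobian. When $L=K$ and the simulator is smooth and invertible, no tolerance is needed, so Bayesian computation reduces to minimum distance estimation. When $L>K$, a smoothing problem of dimension $L-K$ remains and the exponential cost returns. This raises the question of whether the reduction survives over-identification.

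This paper shows that it does, for sample moments that satisfy Assumptions A and B below, up to a number of moments proportional to $T$. Let $c$ be a small constant. For independent observations and accuracy $\eta\ge e^{-cT}$, the results are as follows.

1. If $L\le cT$, the log-likelihood of $\hat\psi$ can be computed in polynomial time at any $\theta$ that fits the moments up to sampling error. At fixed accuracy this takes $O(L)$ simulated paths, which is the optimal order (Sections 2 and 5).
2. Given one such $\theta$ in the interior of the parameter space, the posterior can be sampled in polynomial time. At fixed accuracy, the same $O(L\log L)$ paths of shocks serve for all parameter values and all draws (Section 3).
3. If $L$ exceeds an explicit multiple of $T$, no finite number of simulations works for all such models. This is so even when $K=1$ and the SMD problem is linear (Section 5).

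Section 4 extends the polynomial bounds to Markov models. These are complexity results. The constants are conservative and the polynomials have high degree, so no claim is made about practical speed.

Several methods already reduce the cost of the tolerance. Ikonomov and Gutmann (2020) and Gkolemis, Diou and Gutmann (2025) improve the optimization approach but keep a positive tolerance. Tran and Kohn (2015) remove the tolerance bias by randomizing over kernel estimates, whose variance still grows like $\delta^{-L}$. Graham and Storkey (2017) sample at zero tolerance when the simulator is differentiable in its shocks, without a bound on the mixing time. Synthetic likelihood (Wood, 2010) and regression adjustment (Li and Fearnhead, 2018) rest on approximate normality, as do the polynomial mixing bounds of Belloni and Chernozhukov (2009). Normality of $\hat\psi$ can fail completely in the range considered here, as Example 1 shows.

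The closest analytical work concerns the saddlepoint approximation of Daniels (1954). Fasiolo et al. (2018) estimate it from simulations. Dey, Juneja and Agarwal (2012) correct it by importance sampling in fixed dimension. Improving on Tang and Reid (2021), Katsevich (2025) obtains a relative error of order $L^2/T$ under conditions close to Assumption A, with a known cumulant function. For real Laplace integrals, Katsevich and Katsevich (2026) obtain a remainder of order $L^{k+1}/T^k$ for each fixed $k$. Neither bound is small when $L$ is proportional to $T$.

We instead express the log-likelihood as a convergent series with an exponentially small remainder, and sum the series by a random walk that uses only simulator output. Solving an integration by parts equation in a norm on power series is an idea familiar from Guionnet and Shlyakhtenko (2014). Summing a Neumann series by a random walk goes back to Ulam and von Neumann (Forsythe and Leibler, 1950).

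### 1.1 Preliminaries

Under $\theta\in\Theta\subset\mathbb R^K$, observation $t$ contributes a vector $g_t=g(\theta,\varepsilon_t)\in\mathbb R^L$, where the shocks $\varepsilon_t$ are i.i.d. A *path* consists of $T$ shocks and yields $\hat\psi^s=T^{-1}\sum_tg_t$. Write
$$\psi(\theta)=\mathbb Eg_t,\qquad \Sigma_\theta=\operatorname{Var}(g_t),\qquad \varphi_\theta(\omega)=\mathbb Ee^{i\omega\cdot g_t},\qquad J(\theta)=T\|\hat\psi-\psi(\theta)\|^2 .$$
The likelihood $p(\hat\psi|\theta)$ is the density of $\hat\psi^s$ at the observed $\hat\psi$. We use its continuous version whenever there is one. The posterior is proportional to $\pi(\theta)p(\hat\psi|\theta)$, where the prior $\pi$ is known. Until Section 5, $\hat\psi$ is a fixed vector that need not come from the model.

An algorithm may draw shocks, and may evaluate $g(\theta,\varepsilon)$ at any $\theta$ for any shock it has drawn. It sees only these values. Such an evaluation counts as one operation, as does an evaluation of the prior, an elementary real operation or a uniform random number.

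For complex vectors, $z\cdot v=\sum_lz_lv_l$ and $\|z\|^2=\sum_l|z_l|^2$. The coordinate vectors are $e_l$, and matrices carry the operator norm. Fix a known $\kappa\ge4$. The letters $c,C$ and the constants in $O(\cdot)$ are positive, depend only on $\kappa$, and may change from line to line.

**Assumption A.** For every $\theta\in\Theta$:

- i. $\mathbb E\exp(|u\cdot g_t|/\kappa)\le2$ for all real unit vectors $u$.
- ii. $|\varphi_\theta(\omega)|\le(1+\|\omega\|^2)^{-1/\kappa}$ for all real $\omega$.

**Assumption B.**

- i. $\Theta$ is a convex body of diameter at most $\kappa$, and $\|\psi(\theta)-\psi(\theta')\|\ge\|\theta-\theta'\|/\kappa$.
- ii. The map $\theta\mapsto\varphi_\theta$ is twice continuously differentiable in the supremum norm over the complex ball $\|\omega\|<1/\kappa$. Its first two derivatives along unit vectors have norm at most $\kappa$.
- iii. $\log\pi$ is twice continuously differentiable on $\Theta$, and its gradient and Hessian have norm at most $\kappa L$.

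Assumption A concerns only one-dimensional projections of the moments. Assumption B asks for smoothness of the distribution and none of the simulator. It implies $K\le L$.

We will use the bound
$$\int_{\mathbb R^L}(1+\|x\|^2)^{-b}dx=\frac{\pi^{L/2}\Gamma(b-L/2)}{\Gamma(b)}\le\Big(\frac{2\pi}b\Big)^{L/2},\qquad b\ge L+2. \tag{1}$$

**Lemma 1.** *Let Assumption A hold, and put $\Phi_\theta(\omega)=\mathbb Ee^{iT\omega\cdot\hat\psi^s}$.*

*(a) The function $\chi_\theta=T^{-1}\log\Phi_\theta$ is holomorphic and bounded by $C$ on $\|\omega\|<c$. Under B(ii), so are its first two derivatives in $\theta$ along unit vectors.*

*(b) $|\Phi_\theta(\omega)|\le(1+\|\omega\|^2)^{-cT}$ for real $\omega$.*

*(c) If $L\le cT$ and $\|\hat\psi\|\le\kappa+1$, then $p(\hat\psi|\theta)\le(CT)^{L/2}e^{-cJ(\theta)}$.*

*Proof.* We have $\Phi_\theta=\varphi_\theta^T$, which gives (b). By A(i), $|\varphi_\theta|\le2$ on $\|\omega\|<1/\kappa$. The Schwarz lemma gives $|\varphi_\theta-1|\le1/4$ on $\|\omega\|\le1/(12\kappa)$, and (a) follows.

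For (c), write $\hat\psi-\psi(\theta)=du$ with $\|u\|=1$ and $d\ge0$. Since $\|\psi(\theta)\|\le\kappa$, we have $d\le C$. If $d=0$, use Fourier inversion and (1).

Otherwise split $\sum_tg_t$ into halves $X_1,X_2$ of lengths $T_1,T_2$, and let $E_j$ be the event $u\cdot(X_j-T_j\psi(\theta))\ge T_jd/2$. One of the two events occurs whenever $\hat\psi^s$ is near $\hat\psi$. Chernoff's bound gives $\mathbb P(E_j)\le Ce^{-cTd^2}$. Using the other half of the sum, the law of $X_1+X_2$ restricted to $E_j$ has a Fourier transform bounded by $Ce^{-cTd^2}(1+\|\omega\|^2)^{-cT}$. By (1), its density is at most $(C/T)^{L/2}e^{-cTd^2}$. Passing from the sum to the mean multiplies densities by $T^L$. ∎

Cauchy's estimates along complex lines bound derivatives in operator norm with no dependence on $L$. Parts (a) and (b) therefore give
$$cI\le\Sigma_\theta\le CI,\qquad\nabla\chi_\theta(\omega)=i\psi(\theta)-\Sigma_\theta\omega+O(\|\omega\|^2)\quad\text{for }\|\omega\|<c. \tag{2}$$
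Under Assumption B, they also show that $\psi(\theta)$ and $\Sigma_\theta$ are $C$-Lipschitz in $\theta$.

## 2 The Likelihood: Case $L\le cT$

The algorithm takes a parameter $\theta$, an accuracy $\eta$, and a number $n$ that should be a large multiple of $L+J(\theta)+\log(1/\eta)$. It uses a constant $\alpha\le10^{-4}$ that is fixed in Lemma 3. Put
$$r=\sqrt{n/T},\qquad D=\lfloor n/100\rfloor,\qquad s_m=(1+3/m)^{1/2},\qquad t_{m,l}(z)=(m+m^2|z_l|^2)^{-1/2},$$
and let $S=\lceil Cn/\eta^2\rceil$, $B=\lceil Cn^2/\eta^2\rceil$ and $k_*=\lceil C\log(n/\eta)\rceil$.

**Algorithm 1.**

i. Simulate $S$ paths at $\theta$, and let $\hat\Sigma$ be the sample covariance of the $ST$ observations. Set $H=\hat\Sigma^{-1/2}$, or $H=I$ if $\hat\Sigma$ is singular.

ii. For $k=0,\dots,k_*-1$, simulate a new batch of $S_k=\lceil2^{-k}S\rceil$ paths. With sums over the observations of that batch, define for complex arguments
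$$\hat\psi_k(\omega)=\frac{\sum g_te^{i\omega\cdot g_t}}{\sum e^{i\omega\cdot g_t}},\qquad F_k(z)=z+\frac irH\big(\hat\psi_k(rHz)-\hat\psi\big).$$
Replace $F_k(z)$ by zero if it is undefined or has norm above $\alpha$.

iii. Run the following walk $B$ times. Draw $\tau$ uniformly from $[0,1]$ and start at $(m,z,w,Y)=(0,0,1,0)$. At step $k=0,\dots,k_*-1$, draw $\xi,\zeta$ independently and uniformly from the unit circle, and set $v=F_k(2\xi z)$. If $m\ge1$, add $w(2\xi)^{1-m}z\cdot v/m$ to $Y$. Then toss a fair coin.

- *Heads.* Draw $j\ge1$ with probability $2^{-j}$ and set
$$m'=m+2-j,\qquad z'=\frac{z+\zeta v/(\alpha m')}{s_{m'}},\qquad w'=4\tau\alpha\,\xi^{1-j}\zeta^{-1}s_{m'}^{m'}\,w.$$
- *Tails.* Set $m'=m+2$, draw $l$ with probability proportional to $1+m'|z_l|^2$, and set
$$z'=\frac{z+\zeta\,t_{m',l}(z)e_l}{s_{m'}},\qquad w'=4\zeta^{-2}s_{m'}^{m'}\,\frac{L+m'\|z\|^2}{n}\,w.$$

If $m'\notin\{1,\dots,D\}$, end the walk with $w'=0$ as soon as $m'$ is chosen. Otherwise continue from $(m',z',w')$.

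iv. With $\bar Y$ the average of the $B$ final values of $Y$, return
$$\frac L2\log\frac T{2\pi}+\log\det H+n\operatorname{Re}\bar Y .$$

The walk sees the model through $\hat\psi_k(\omega)-\hat\psi$, which is the SMD moment condition with complex weights on the simulated observations.

**Theorem 1.** *Let Assumption A hold. There are constants $c_1,C_1$, depending only on $\kappa$, with the following property. If $0<\eta\le1/2$ and*
$$C_1\big(L+J(\theta)+\log(1/\eta)\big)\le n\le c_1T, \tag{3}$$
*then with probability at least $3/4$ the output of Algorithm 1 is within $\eta$ of $\log p(\hat\psi|\theta)$. The algorithm uses $O(n/\eta^2)$ paths and $O(TLn^3/\eta^4)$ operations.*

If the data are generated at $\theta_0$, then $\mathbb EJ(\theta_0)=\operatorname{tr}\Sigma_{\theta_0}\le CL$. At fixed accuracy, $n$ can then be of order $L$. Condition (3) also allows a small fixed amount of misspecification, for which $J(\theta)$ is of order $T$.

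The difficulty is that the Fourier inversion integral oscillates, so that it can be exponentially smaller than the integral of its modulus. The proof has three steps. We find a series for the logarithm of such an integral, apply it to the likelihood, and show that the walk sums it.

**A series for the logarithm.** Let $h_m$ be a homogeneous polynomial of degree $m\ge1$ on $\mathbb C^L$, and write $|h_m|=\sup_{\|z\|\le1}|h_m(z)|$. For $\|z\|,\|v\|\le1$ and $\zeta$ uniform on the unit circle, Cauchy's formula and homogeneity give
$$\frac{v\cdot\nabla h_m(z)}m=s_m^m\,\mathbb E\Big[\zeta^{-1}h_m\Big(\frac{z+\zeta v/m}{s_m}\Big)\Big], \tag{4}$$
$$\frac{\Delta h_m(z)}m=2s_m^m\sum_{l=1}^L(1+m|z_l|^2)\,\mathbb E\Big[\zeta^{-2}h_m\Big(\frac{z+\zeta\,t_{m,l}(z)e_l}{s_m}\Big)\Big], \tag{5}$$
where $\Delta=\sum_l\partial_l^2$.

All the arguments lie in the unit ball. Indeed $(1+1/m)^2\le s_m^2$, and $t=t_{m,l}(z)$ satisfies $2t|z_l|+t^2\le3/m$. Since $s_m^m\le e^{3/2}<4.5$,
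$$\|\nabla h_m(z)\|\le4.5\,m|h_m|,\qquad|\Delta h_m(z)|\le9m(L+m)|h_m|. \tag{6}$$
Adapting the radius $t_{m,l}$ to each coordinate is what gives $m(L+m)$ in place of $m^2L$. This will make the series converge.

Let $\mathcal H$ be the Banach space of sums $h=\sum_{m\ge0}h_m$ of homogeneous polynomials, with norm $\|h\|=\sum_m|h_m|$. Let $\mathcal V$ be the Banach space of holomorphic functions $V$ on $\|z\|<3$ with $V(0)=0$ and finite norm $\|V\|_*=\sup\|\nabla V\|$. The homogeneous parts of $V$ satisfy, for $\|z\|\le1$ and $\xi$ uniform on the unit circle,
$$\nabla V_j(z)=\mathbb E\big[(2\xi)^{1-j}\nabla V(2\xi z)\big],\qquad V_j(z)=z\cdot\nabla V_j(z)/j. \tag{7}$$
Hence $\|\nabla V_j(z)\|\le2^{1-j}\|V\|_*$ and $\|V\|\le2\|V\|_*$. Define
$$\mathcal A_Vh=\sum_{m=1}^D\frac1m\Big(\nabla V\cdot\nabla h_m+\frac1n\Delta h_m\Big).$$

Suppose $n\ge100L$ and $\|V\|_*\le10^{-4}$. By (6), the norm of $\mathcal A_V$ on $\mathcal H$ is at most $9\|V\|_*+9(L+D)/n\le1/5$. We may therefore define
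$$h^\tau=\sum_{k\ge0}\mathcal A_{\tau V}^kV,\qquad\Lambda(V)=\int_0^1h^\tau(0)\,d\tau .$$
Both $\|h^\tau\|$ and $|\Lambda(V)|$ are at most $3\|V\|_*$. The series converges uniformly and $\mathcal A_V$ is affine in $V$, so $\Lambda$ is holomorphic on the ball $\|V\|_*<10^{-4}$ of $\mathcal V$.

**Lemma 2.** *If $n\ge100L$ and $\|V\|_*\le10^{-4}$, then*
$$\bigg|e^{-n\Lambda(V)}\Big(\frac n{2\pi}\Big)^{L/2}\int_{x\in\mathbb R^L,\ \|x\|\le1/2}e^{n(V(x)-\|x\|^2/2)}dx-1\bigg|\le2e^{-n/200}.$$

*Proof.* Let $a=\|V\|_*$ and $q_\tau(x)=(n/2\pi)^{L/2}e^{n(\tau V(x)-\|x\|^2/2)}$. Let $\mathcal I(\tau)$ be the integral of $q_\tau$ over the ball, so that $\mathcal I'(\tau)=n\int Vq_\tau$.

Put $X=\sum_{m=1}^D\nabla h_m^\tau/m$. Euler's identity gives $x\cdot X=\sum_{m=1}^Dh_m^\tau$. Since $\mathcal A_{\tau V}h^\tau=h^\tau-V$,
$$\frac1n\operatorname{div}(Xq_\tau)=\Big(h^\tau(0)-V+\sum_{m>D}h^\tau_m\Big)q_\tau .$$
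Integrate this over the ball, on which $|V|\le a/2$. The terms with $m>D$ contribute at most $3a\,2^{-n/100}e^{an/2}$.

The left side becomes a boundary integral. The normal component of $X$ is at most $3a$. The area of the sphere is $2L$ times the volume of the ball. Comparison with $\int e^{-n\|x\|^2/4}dx$ shows that $(n/2\pi)^{L/2}$ times this volume is at most $2^{L/2}e^{n/16}$. The boundary integral is thus at most
$$3a\,e^{an/2}(2L/n)2^{L/2}e^{-n/16}\le3a\,e^{an/2}e^{-n/20}.$$

Together these bounds give
$$|\mathcal I'(\tau)-nh^\tau(0)\mathcal I(\tau)|\le6an\,e^{an/2}2^{-n/100}.$$
The integrating factor $\exp(-n\int_0^\tau h^s(0)ds)$ has modulus at most $e^{3an}$. Hence
$$|e^{-n\Lambda(V)}\mathcal I(1)-\mathcal I(0)|\le e^{9.5an}2^{-n/100}\le e^{-n/200}.$$
Finally, $0\le1-\mathcal I(0)\le2^{L/2}e^{-n/16}\le e^{-n/20}$ by Chernoff's bound. ∎

**The likelihood.** Let $H$ be symmetric and positive definite with $\|I-H\Sigma_\theta H\|\le1/2$, so that $cI\le H\le CI$. For $n\le cT$, define
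$$V_\theta(z)=\frac{\chi_\theta(rHz)-ir\,\hat\psi\cdot Hz}{r^2}+\frac{z\cdot z}2 .$$
By (2),
$$\|V_\theta\|_*\le3\|I-H\Sigma_\theta H\|+C\sqrt{J(\theta)/n}+Cr. \tag{8}$$

**Lemma 3.** *Under Assumption A there is $\alpha\in(0,10^{-4}]$, depending only on $\kappa$, such that if $CL\le n\le cT$, $H$ is as above and $\|V_\theta\|_*\le\alpha$, then*
$$\log p(\hat\psi|\theta)=\frac L2\log\frac T{2\pi}+\log\det H+n\operatorname{Re}\Lambda(V_\theta)+O(e^{-cn}).$$

*Proof.* Fourier inversion with $\omega=rHx$ gives
$$p(\hat\psi|\theta)=\Big(\frac T{2\pi}\Big)^{L/2}\det H\cdot\Big(\frac n{2\pi}\Big)^{L/2}\int_{\mathbb R^L}\Phi_\theta(rHx)e^{-iTr\hat\psi\cdot Hx}dx .$$
On $\|x\|\le1/2$ the integrand is the one in Lemma 2.

For the rest, use Lemma 1(b) and the inequality $(1+y)^s\le1+sy$ for $0\le s\le1$. They give $|\Phi_\theta(rHx)|\le(1+\|x\|^2)^{-\gamma n}$, with $\gamma>0$ depending only on $\kappa$. By (1), for $n\ge CL$,
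$$\Big(\frac n{2\pi}\Big)^{L/2}\int_{\|x\|>1/2}|\Phi_\theta(rHx)|dx\le(4/5)^{\gamma n/2}(2/\gamma)^{L/2}\le e^{-\gamma n/10}.$$
Take $\alpha=\min(10^{-4},\gamma/60)$. Then $|e^{n\Lambda(V_\theta)}|\ge e^{-\gamma n/20}$, so the total relative error is $O(e^{-cn})$. Take moduli and logarithms. ∎

**Proof of Theorem 1.** By A(i), $\mathbb E\|\hat\Sigma-\Sigma_\theta\|_F^2\le CL^2/(ST)$. For suitable $c_1,C_1$, it follows that $\|I-H\Sigma_\theta H\|\le\alpha/12$ with probability at least $9/10$. On this event, (3) and (8) give $\|V\|_*\le\alpha/2$ for $V=V_\theta$. We condition on such an $H$.

Each step of a walk multiplies $|w|$ by at most $\max\{18\alpha,18(L+D)/n\}\le0.4$, and $z$ stays in the unit ball. In particular $|Y|\le1$.

Consider $Y+wh_m^\tau(z)$, which starts at $h^\tau(0)$. Fix the batches, the current state and $\xi$, and average over the remaining choices in one step. By (4) and (5), the new value has mean
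$$Y+w\Big(v\cdot b+\frac{\Delta h^\tau_{m+2}(z)}{n(m+2)}\Big),\qquad b=\frac{(2\xi)^{1-m}z}m+\tau\sum_{j\ge1}(2\xi)^{1-j}\frac{\nabla h^\tau_{m+2-j}(z)}{m+2-j}.$$
Here terms whose degree is outside $\{1,\dots,D\}$ are omitted, as is the first term of $b$ when $m=0$. By (6), $\|b\|\le2$.

If $v$ were $\nabla V(2\xi z)$, then by (7) the bracket would average over $\xi$ to
$$(V+\mathcal A_{\tau V}h^\tau)_m(z)=h^\tau_m(z).$$
The expected change at step $k$ is therefore the expectation of $w\,b\cdot(F_k-\nabla V)(2\xi z)$. The variables $b,\xi,z$ at that step are independent of batch $k$. Sum over the steps, and use that the $B$ walks are independent given the batches. This yields
$$\mathbb E|\bar Y-\Lambda(V)|\le B^{-1/2}+0.4^{k_*}+2\sum_{k<k_*}0.4^k\epsilon_k,\qquad\epsilon_k=\sup_{\|z\|\le2,\ \|b\|\le1}\mathbb E\,|b\cdot(F_k-\nabla V)(z)|. \tag{9}$$

To bound $\epsilon_k$, fix $z$ and put
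$$\omega=rHz,\qquad W_t=e^{i\omega\cdot g_t},\qquad U_t=(g_t+i\nabla\chi_\theta(\omega))W_t .$$
Then $\mathbb EU_t=0$ and $|\mathbb EW_t|\ge3/4$. By A(i) and Cauchy–Schwarz, $\mathbb E|W_t|^2\le C$ and $\mathbb E|b\cdot U_t|^2\le C\|b\|^2$. Hence $\mathbb E\|U_t\|^2\le CL$.

Before truncation, $(F_k-\nabla V)(z)=ir^{-1}H\bar U/\bar W$, where the bars denote batch averages. No truncation occurs if $|\bar W|\ge1/2$ and $\|\bar U\|\le cr$. By Chebyshev's inequality this event fails with probability at most $CL/(r^2S_kT)=CL/(nS_k)$, and the error is then at most $2\alpha$. Thus
$$\epsilon_k\le\frac C{\sqrt{nS_k}}+\frac{CL}{nS_k}.$$

Since $S_k\ge2^{-k}S$, (9) gives
$$n\,\mathbb E|\bar Y-\Lambda(V)|\le nB^{-1/2}+n\,0.4^{k_*}+C\sqrt{n/S}+CL/S\le\eta/20 .$$
So $n|\bar Y-\Lambda(V)|\le\eta/2$ with conditional probability at least $9/10$. The remainder in Lemma 3 is at most $\eta/2$ by (3). This proves the accuracy claim.

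The algorithm uses at most $3S+k_*$ paths, and each of the $B$ walks costs $O(STL)$ operations. ∎

**Example 1: Covariance structures.** Let $y_t\sim\mathcal N(0,\Gamma_\theta)$ in $\mathbb R^d$, with eigenvalues bounded away from zero and infinity. Take $g_t=y_ty_t'-\Gamma_0$ with the Frobenius inner product, where $\|\Gamma_\theta-\Gamma_0\|_F$ is bounded. Then $L=d(d+1)/2$. Condition A(i) is the usual tail bound for Gaussian quadratic forms. Condition A(ii) follows from
$$|\varphi_\theta(\Omega)|=\det(I+4\tilde\Omega^2)^{-1/4}\le(1+4\|\tilde\Omega\|_F^2)^{-1/4},\qquad\tilde\Omega=\Gamma_\theta^{1/2}\Omega\Gamma_\theta^{1/2}.$$
The total variation distance between the Wishart law and its Gaussian approximation tends to one when $d^3/T\to\infty$ (Bubeck et al., 2016). So the Gaussian synthetic likelihood fails for $T^{2/3}\ll L\le cT$, while Theorem 1 applies.

**Example 2: Discrete choice with many instruments.** Let $x_t\sim\mathcal N(0,I_L)$ be simulated along with a choice $y_t\in\{-1,1\}$, and take $g_t=y_tx_t$. Suppose the choice probability $P_\theta(x)$ is Lipschitz in $x$, uniformly in $\theta$ and $L$. The density of $g_t$ is the normal density times $P_\theta(x)+1-P_\theta(-x)$. This gives A(i), and integration by parts gives $|\varphi_\theta(\omega)|=O(1/\|\omega\|)$. The inequality $1-|\varphi(2\omega)|^2\le4(1-|\varphi(\omega)|^2)$ then gives A(ii). Condition B(ii) holds if $\theta\mapsto P_\theta$ has two bounded continuous derivatives in mean square. The simulated moments take finitely many values for fixed shocks, so Jacobian weights are not available in this model.

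## 3 The Posterior Distribution: Case $L\le cT$

The sampler starts from a pilot estimate $\tilde\theta$ with a small value of $J$. Let $\beta$ be a small constant, put $\rho=\beta\sqrt{n/T}$, and let $\mathcal B$ be the ball of radius $\rho$ around $\tilde\theta$.

**Algorithm 2.**

i. Draw and hold fixed the shocks and other random numbers for $M=\lceil C\log(n/\eta)\rceil$ independent copies of Algorithm 1, each with accuracy $\eta/20$.

ii. Define $\hat\ell(\theta)$ as $\log\pi(\theta)$ plus the median of their outputs at $\theta$.

iii. Start from a uniform point of $\mathcal B$, and put $N=\lceil n\rceil$. For $j=1,\dots,N$, take $\lceil Cn^4\log(n/\eta)\rceil$ Metropolis steps for the density proportional to $e^{j\hat\ell/N}$ on $\mathcal B$. Each step stays put with probability $1/2$, and otherwise proposes a uniform point within distance $\rho/n$.

iv. Return the last state. Repeat step iii for each further draw.

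As in the SMD, the same shocks are used at every $\theta$.

**Theorem 2.** *Let Assumptions A and B hold, and let $\Theta$ contain the ball of radius $1/\kappa$ around $\tilde\theta$. There are constants $\beta,c_2,C_2$, depending only on $\kappa$, with the following property. Suppose $0<\eta\le1/2$ and*
$$C_2\big(L+J(\tilde\theta)+\log(1/\eta)\big)\le n\le c_2T. \tag{10}$$
*Then with probability at least $1-\eta$ over step i, the conditional law of each draw is within total variation distance $\eta$ of $p(\theta|\hat\psi)$. The algorithm uses $O(n\eta^{-2}\log(n/\eta))$ paths in all, and at most $T(n/\eta)^{C}$ operations per draw.*

The reason is that the posterior is concentrated on $\mathcal B$ and is nearly log-concave there, although it need not be close to normal.

**Lemma 4.** *Under the conditions of Theorem 2:*

*(a) Every $\theta\in\mathcal B$ satisfies (3) with accuracy $\eta/20$.*

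*(b) The posterior probability of $\Theta\setminus\mathcal B$ is at most $\eta/4$.*

*(c) There is a concave function $f$ on $\mathcal B$ with $\|\nabla f\|\le n/\rho$ such that $\ell(\theta)=\log\pi(\theta)+\log p(\hat\psi|\theta)$ satisfies $|\ell-f|\le1/2$.*

*Proof.* We choose $\beta$ small, and then $C_2$ large and $c_2$ small. The constants $c,C$ in this proof do not depend on these choices. On $\mathcal B$ we have $J(\theta)\le2J(\tilde\theta)+C\beta^2n$, which gives (a).

For (b), B(i) and (10) give $J(\theta)\ge cT\|\theta-\tilde\theta\|^2$ outside $\mathcal B$. The prior varies by a factor of at most $e^{CL}$ over $\Theta$. Lemma 1(c) therefore gives
$$\int_{\Theta\setminus\mathcal B}e^{\ell(\theta)}d\theta\le\pi(\tilde\theta)T^{(L-K)/2}e^{CL-c\beta^2n}.$$

Now consider the ball of radius $\sqrt{K/T}$ around $\tilde\theta$. Its volume is at least $T^{-K/2}$, and $J\le2J(\tilde\theta)+CK$ on it. Apply (8) and Lemma 3 with $H=\Sigma_\theta^{-1/2}$ and with $C(L+J(\tilde\theta))$ in place of $n$. This gives $p(\hat\psi|\theta)\ge T^{L/2}e^{-C(L+J(\tilde\theta))}$ on that ball. The posterior mass outside $\mathcal B$ is thus at most
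$$\exp\{C(L+J(\tilde\theta))-c\beta^2n\}\le\eta/4 .$$

For (c), fix $H=\Sigma_{\tilde\theta}^{-1/2}$. By (8), $\|V_\theta\|_*\le C\beta$ on $\mathcal B$. By Lemma 3 we may take $f=\log\pi+n\operatorname{Re}\Lambda(V_\theta)$ plus a constant.

Let dots denote derivatives in $\theta$ along a unit vector, and put $a=H\dot\psi(\theta)$. Then $c\le\|a\|\le C$, the lower bound coming from B(i). Lemma 1(a) gives
$$\|r\dot V_\theta-ia\cdot z\|_*\le Cr,\qquad\|\ddot V_\theta\|_*\le C/r .$$
Since $\Lambda$ is bounded and holomorphic, its first three derivatives are bounded by absolute constants on $\|V\|_*\le10^{-5}$.

For $V=is\,a\cdot z$ with small real $s$, the series stops at $h^\tau=V-\tau s^2\|a\|^2$. So $\Lambda(V)=-s^2\|a\|^2/2$, and $\Lambda''(0)[ia\cdot z,ia\cdot z]=-\|a\|^2$. Using $n=Tr^2$,
$$\ddot f=T\operatorname{Re}\Big(\Lambda''(V_\theta)[r\dot V_\theta,r\dot V_\theta]+r^2\Lambda'(V_\theta)\ddot V_\theta\Big)+O(L)=T\big(-\|a\|^2+O(\beta+r+L/T)\big)<0 .$$
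Likewise $|\dot f|\le Cn/r=C\beta n/\rho\le n/\rho$. ∎

**Proof of Theorem 2.** Let $\ell^*$ be $\hat\ell$ truncated to the interval $[\ell-\eta/20,\ell+\eta/20]$, and let $\mathcal N=\{\theta\in\mathcal B:\hat\ell(\theta)\ne\ell^*(\theta)\}$. By Theorem 1 and Hoeffding's inequality, each fixed $\theta$ belongs to $\mathcal N$ with probability at most $e^{-M/8}$.

We first analyze the algorithm with $\ell^*$ in place of $\hat\ell$, conditionally on step i. Let $\mu_j\propto e^{j\ell^*/N}$ and $\nu_j\propto e^{jf/N}$ on $\mathcal B$. The measures $\nu_j$ are log-concave and nonrandom. By Lemma 4(c), $\mu_j$ and $\nu_j$ agree up to constant factors, and $d\mu_{j-1}/d\mu_j\le C$.

The mixing bound is the standard conductance argument. Take $\theta,\theta'\in\mathcal B$ at distance at most $d=\rho/n^2$, and put $\theta_1=\tilde\theta+(1-n^{-2})(\theta-\tilde\theta)$. Consider the half-ball of radius $\rho/n-2d$ centered at $\theta_1$ and facing $\tilde\theta$. It lies in $\mathcal B$ and in both proposal balls, and fills a fraction $\frac12(1-2/n)^K\ge\frac14$ of each. A proposal in $\mathcal B$ is accepted with probability at least $e^{-3}$. The transition laws from $\theta$ and $\theta'$ thus share a mass of at least $c_0$, an absolute constant.

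We use the isoperimetric inequality of Dyer and Frieze (1991) and Lovász and Simonovits (1993). It states that if a convex set of diameter $2\rho$ is partitioned into $A_1,A_2,A_3$ with $\operatorname{dist}(A_1,A_2)\ge d$, then every log-concave probability $\nu$ on it satisfies
$$\nu(A_3)\ge(d/\rho)\min\{\nu(A_1),\nu(A_2)\}.$$
Given a set $A$, let $A_1\subset A$ and $A_2\subset A^c$ consist of the points that cross to the other side with probability below $c_0/2$. These two sets are at least $d$ apart. Either $A_3$ contains half the $\mu_j$-mass of $A$ or of $A^c$, or the inequality bounds its mass from below. In both cases the stationary flow out of $A$ is at least
$$(c_0/4)\,\mu_j(A_3)\ge cn^{-2}\min\{\mu_j(A),\mu_j(A^c)\}.$$
The spectral gap of a reversible chain is at least a constant times its squared conductance (Lawler and Sokal, 1988), so it is at least $cn^{-4}$. Started from $\mu_{j-1}$, stage $j$ therefore ends within $\eta/(4N)$ of $\mu_j$.

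Up to an event of probability $\eta/4$, the run can thus be coupled with an ideal run in which every stage $j$ starts from $\mu_{j-1}$ and the output has law $\mu_N$. In the ideal run, every state of stage $j$ has law at most $C\nu_j$. Every proposal has law at most $C\nu_jQ$, where $Q$ is the proposal kernel.

These bounds do not depend on step i. Averaged over step i, the probability that some state or proposal falls in $\mathcal N$ is therefore at most
$$Cn^5\log(n/\eta)\,e^{-M/8}\le\eta^2/4 .$$
By Markov's inequality, with probability at least $1-\eta$ over step i the conditional probability is at most $\eta/4$. Outside this event, using $\hat\ell$ or $\ell^*$ makes no difference.

Finally, $\mu_N$ is within $e^{\eta/10}-1\le\eta/4$ of the posterior restricted to $\mathcal B$, and Lemma 4(b) accounts for another $\eta/4$. The four errors add up to $\eta$. The cost bounds follow from Theorem 1. ∎

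The theorem does not say how to find $\tilde\theta$, and the minimum distance problem may be hard. Some input of this kind cannot be avoided. By Lemma 4(a) and (b), if an interior point satisfying (10) exists, then a posterior draw has $J(\theta)\le n$ with probability at least $1-\eta/4$. Any posterior sampler thus solves the minimum distance problem to the accuracy required of the pilot, up to a constant factor.

## 4 Dependent Data

Now let the simulator carry a state $x_t$. The initial state $x_0$ is fixed, and $(x_t,g_t)$ is a function of $(\theta,x_{t-1},\varepsilon_t)$. Put $\psi(\theta)=\mathbb E\hat\psi^s$ and $\Sigma_\theta=T\operatorname{Var}(\hat\psi^s)$. On bounded functions with the supremum norm, define
$$R_{\theta,\omega}f(x)=\mathbb E\big[e^{i\omega\cdot g_1}f(x_1)\mid x_0=x\big].$$

**Assumption C.** For every $\theta\in\Theta$:

- i. A(i) holds conditionally on each value of the preceding state.
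- ii. For some integer $m_0\le\kappa$, $\|R_{\theta,\omega}^{m_0}\|\le(1+\|\omega\|^2)^{-1/\kappa}$ for all real $\omega$.
- iii. $\|R_{\theta,0}^m-\Pi_\theta\|\le\kappa e^{-m/\kappa}$ for all $m$, where $\Pi_\theta f$ is the stationary mean of $f$.
- iv. Assumption B holds with $R_{\theta,\omega}$, in operator norm, in place of $\varphi_\theta(\omega)$.

For instance, conditions i–iii hold in a regime switching model whose transition probabilities are bounded below and whose regimes satisfy Assumption A.

**Theorem 3.** *With Assumption C in place of Assumptions A and B, and with steps i and ii of Algorithm 1 modified as below, the accuracy statements of Theorems 1 and 2 remain true. The numbers of paths and operations are at most $(T/\eta)^C$.*

*Proof.* Independence was used only in Lemma 1, in estimating $\Sigma_\theta$, and in bounding the errors $\epsilon_k$ in (9). We treat these in turn, by the spectral method of Nagaev (1957).

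Fix $\theta$, write $R_0=R_{\theta,0}$, and put $3a=1-e^{-1/\kappa}$. By C(iii), the resolvent
$$(\zeta-R_0)^{-1}=\frac{\Pi_\theta}{\zeta-1}+\sum_{m\ge0}\zeta^{-m-1}(R_0^m-\Pi_\theta)$$
has norm at most $C$ outside the discs $|\zeta-1|<a$ and $|\zeta|<1-2a$. The same is then true for every operator $R$ with $\|R-R_0\|<c$. The spectral projection of $R$ for the first disc has rank one, with eigenvalue $\lambda(R)$. Integrating $\zeta^m(\zeta-R)^{-1}$ around the two circles gives, uniformly in $x$,
$$R^m1(x)=\lambda(R)^ma_m(R,x),\qquad a_m(R,x)=a_\infty(R,x)+O(e^{-cm}). \tag{11}$$
The functions $\lambda$ and $a_m$ are holomorphic in $R$, bounded by $C$, and equal to one at $R_0$. After shrinking $c$, they stay within $1/2$ of one.

By C(i), $\omega\mapsto R_{\theta,\omega}$ is holomorphic and bounded by 2 on $\|\omega\|<1/\kappa$. Hence $\chi_\theta=\log\lambda+T^{-1}\log a_T$, evaluated at $R_{\theta,\omega}$. Lemma 1(a) follows from C(iv) and the chain rule, and Lemma 1(b) follows from C(ii).

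For Lemma 1(c), (11) gives $\mathbb P(E_j)\le Ce^{-cTd^2}$ from every starting state. Here we use that $\psi(\theta)$ is within $C/T$ of the stationary mean. By the Markov property, the Fourier transform restricted to $E_j$ is at most this bound times $\|R_{\theta,\omega}^{T_{3-j}}\|$. The rest of that proof is unchanged.

By Lemma 1(a), the projections of $\sqrt T(\hat\psi^s-\psi(\theta))$ have bounded fourth moments. In step i we may therefore take the sample covariance of $\sqrt T\hat\psi^s$ over $CL^2$ paths.

For step ii, let $X_m=g_1+\dots+g_m$ and $G_m(\omega)=\mathbb E[X_me^{i\omega\cdot X_m}]/\mathbb Ee^{i\omega\cdot X_m}$. Take logarithms in (11) and apply Cauchy's estimate. For $m<T$ this gives
$$-i\nabla\chi_\theta=T^{-1}G_m+(1-m/T)(G_{m+1}-G_m)+O(e^{-cm}).$$
Take $m=\lceil C\log(T/\eta)\rceil$, which is below $T$ by (3). Define $\hat\psi_k$ by the right side, dropping the remainder and replacing expectations by averages over independent runs of length $m+1$.

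The denominators have modulus at least $e^{-Cm}$ by (11), and the second moments are at most $Le^{Cm}$ by C(i). By Chebyshev's inequality, $(T/\eta)^C$ runs make the error at a given $\omega$ at most $(\eta/T)^2$, except with probability $(\eta/T)^2$. Then $n\epsilon_k\le C\eta/T$. Since (3) forces $T$ to be large, this is enough in (9). ∎

## 5 Simulation Cost

We return to independent observations and ask whether the number of paths, or the restriction on $L$, can be improved. The lower bounds allow unlimited computation and unlimited reuse of shocks. They therefore cover ABC, synthetic likelihood, neural estimators and the reverse sampler.

**Proposition 1.** *Let $3\le J_0\le T$ and $0<\eta\le1/2$. Suppose an algorithm uses at most $S$ paths, and computes $\log p(\hat\psi|\theta)$ within $\eta$ with probability at least $3/4$ whenever Assumption A holds and $J(\theta)\le J_0$. Then $S\ge J_0/(36\eta^2)$.*

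*Proof.* Take $\Theta=\{\theta\}$, $\hat\psi=0$ and $g=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$. Let $\mu_0,\mu_1$ point in the same direction, with $T\|\mu_0\|^2=J_0$ and $T\|\mu_1\|^2=J_0-6\eta$. Both models satisfy Assumption A. Their log-likelihoods differ by $3\eta$, so the algorithm distinguishes them with error probabilities at most $1/4$. Pinsker's inequality gives
$$1/2\le ST\|\mu_0-\mu_1\|^2/2\le18S\eta^2/J_0 .\qquad∎$$

The number of paths in Theorem 1 is therefore of the optimal order $n/\eta^2$.

For the restriction on $L$, take $K=1$, draw $\theta_0$ from the prior, and generate $\hat\psi$ from the model. The *error* of a sampler is the expected total variation distance between the posterior and the law of its output given $\hat\psi$.

**Theorem 4.** *Fix $\kappa\ge4$, $L$ and $T$, and consider all models with $K=1$ that satisfy Assumptions A and B.*

*(a) If $L>4T/\kappa+1$, every sampler that uses a bounded number of shocks has worst-case error equal to one.*

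*(b) If $L<4T/\kappa$, then for every $\eta>0$ some sampler that uses a bounded number of shocks has worst-case error at most $\eta$.*

*Proof.* Part (a) is a random coding argument. Choose exponents
$$T/(L-1)<b_0<b_1<b_2<\kappa/4 .$$
All limits are taken as an integer $M$ tends to infinity, with $L$, $T$ and the number of shocks fixed. Draw centers $a_1,\dots,a_M$ independently from $\mathcal N(0,I_L)$ and put $\sigma=M^{-b_1}$. The prior is uniform on $\Theta=[-1,1]$, and
$$g(\theta,\varepsilon)=\theta e_1+a_j+\sigma Z .$$
The shock consists of a uniform label $j\in\{1,\dots,M\}$ and an independent $Z\sim\mathcal N(0,I_L)$.

*The assumptions hold with probability tending to one.* Condition A(i) follows from the uniform law of large numbers, because $e^{1/4}\mathbb Ee^{|Z_1|/4}<2$. Assumption B is then immediate. For A(ii), write
$$|\varphi_\theta(\omega)|=|\varphi_M(\omega)|e^{-\sigma^2\|\omega\|^2/2},\qquad\varphi_M(\omega)=M^{-1}\sum_je^{i\omega\cdot a_j},$$
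and consider three ranges.

- On $\|\omega\|\le1$, the even function $\log|\varphi_M|^2$ vanishes at zero and its Hessian converges uniformly to $-2I$. So eventually $|\varphi_M|\le e^{-\|\omega\|^2/4}\le(1+\|\omega\|^2)^{-1/\kappa}$.
- On $1\le\|\omega\|\le M^{b_2}$, Hoeffding's inequality on a grid of mesh $1/M$ gives $\sup|\varphi_M-e^{-\|\omega\|^2/2}|=O_p(\sqrt{\log M/M})$. Since $2b_2/\kappa<1/2$, we get $|\varphi_M|(1+\|\omega\|^2)^{1/\kappa}\le e^{-1/4}+o_p(1)$.
- On $\|\omega\|>M^{b_2}$, we have $\sigma\|\omega\|\ge\|\omega\|^{1-b_1/b_2}$, and the Gaussian factor alone suffices.

*The data nearly determine $\theta_0$.* Let $d=M^{-b_0}$. Compare the multiset of the $T$ labels behind the data with any other multiset of $T$ labels. In the last $L-1$ coordinates, their sums of centers differ by a centered Gaussian vector with covariance at least $I$. This vector has norm at most $2d$ with probability at most a constant times $d^{L-1}$.

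There are at most $M^T$ multisets, and $M^Td^{L-1}\to0$. Also $\|\sigma\sum_tZ_t\|\le d$ with probability tending to one. So the multiset whose sum is nearest to $T\hat\psi$ in these coordinates is the true one, with probability tending to one. Subtract the average of its centers from $\hat\psi$, and call the first coordinate $\theta^*$. Then $\mathbb P(|\theta^*-\theta_0|\le d)\to1$. In other words, the expected posterior mass of $[\theta^*-d,\theta^*+d]$ tends to one.

*The sampler misses this interval.* All that a shock reveals to the sampler is the vector $a_j+\sigma Z$. With probability tending to one, the labels in the simulations and in the data are all distinct. Condition on this event and average over the centers. The simulated vectors are then independent of $(\theta_0,\hat\psi)$, and
$$\hat\psi\mid\theta_0\sim\mathcal N\big(\theta_0e_1,(1+\sigma^2)I/T\big).$$
The supremum of these densities over $\theta_0\in[-1,1]$ and $\sigma\le1$ is integrable. The probability that the output is within $2d$ of $\theta_0$ therefore tends to zero, and so does the probability that it is within $d$ of $\theta^*$.

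The error, averaged over the centers, thus tends to one. Since the assumptions hold with probability tending to one, some admissible models have error arbitrarily close to one. This proves (a).

For (b), the characteristic functions of $\hat\psi^s$ are all dominated by $(1+\|\omega\|^2/T^2)^{-T/\kappa}$, which is square integrable when $L<4T/\kappa$. By Plancherel's theorem, the Gaussian kernel estimate $\hat p(\cdot|\theta)$ from $S$ paths is consistent in mean integrated square, uniformly over models and $\theta$, if the bandwidth shrinks slowly enough. The laws are uniformly tight by A(i), so it is also uniformly consistent in mean $L^1$ distance.

Use the same paths at every $\theta$, and sample from the density proportional to $\pi(\theta)\hat p(\hat\psi|\theta)$ by rejection. The error is at most $\mathbb E\int\pi(\theta)\|\hat p(\cdot|\theta)-p(\cdot|\theta)\|_1d\theta$, which tends to zero uniformly as $S\to\infty$. ∎

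For $\kappa=4$, part (a) applies as soon as the number $L-K$ of over-identifying restrictions exceeds $T$. The extra moments can then reveal the realized shocks in the data, and a simulator that has not drawn those shocks cannot say what they imply about $\theta$.

## 6 Conclusion

The reverse sampler reduces Bayesian computation to minimum distance estimation in exactly identified models. For sample moments that satisfy our assumptions, a polynomial-time reduction holds under over-identification as well, up to $L=cT$, and it needs neither a tolerance nor a differentiable simulator. Beyond $L=4T/\kappa+1$, no finite number of simulations works for all such models. It remains open where between these two multiples of $T$ polynomial time ends, and whether the results extend to general auxiliary estimators and to Markov models that are not uniformly ergodic.
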